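# The Optimal Degree of Arithmetic PCA in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) on encrypted data can be carried out with additions and multiplications, followed by one delayed normalization. We ask for the least polynomial degree, and hence the least multiplicative depth, of such a computation in exact arithmetic.

Fix the dimension $d$, and consider symmetric matrices with spectrum in $[0,1]$. As the eigengap $\delta$, the error $\varepsilon$ and the failure probability tend to zero, the least degree is

$$(1+o(1))\,\frac{d(d-1)}{\pi^2}\,\ln\frac1\delta\,\ln\frac1\varepsilon .$$

This is Zolotarev's degree for comparing two numbers, multiplied by the number of all pairs of eigenvalues. The first principal component alone is therefore asymptotically as expensive as all of them together. We also show that the best rational approximation of degree $n$ to the $k$-th eigenvalue has error $\exp\big(-(\pi+o(1))\sqrt{2n/(d(d-1))}\big)$, for fixed $d$ and with no gap assumption.

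## 1 Introduction

PCA reduces the dimension of a data set by projecting it on the leading eigenvectors of its covariance matrix $A$. When the data are confidential, a client can delegate this task to a server using homomorphic encryption (HE). The server can add and multiply ciphertexts, so its outputs are polynomials in the entries of $A$. Their degree determines how many multiplicative levels are needed.

Classical eigensolvers also divide. Cheon, Choe, Jung, Kim, Lee and Park [5] removed the divisions from Krasulina's iteration and from deflation. Their server returns unnormalized vectors, which the client rescales after decryption. They call the result an arithmetic PCA algorithm.

The delayed normalization has computational power of its own. A polynomial that approximates an eigenprojector itself, within a small constant, needs degree $\Omega(1/\delta)$ when the eigengap is $\delta$, because it approximates the sign function along a line [7]. With one division at the end, the output is a rational function, and this obstruction disappears. It is thus natural to ask how low the degree can go.

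### 1.1 Our contribution.

**The optimal degree.** For fixed $d\ge2$, we determine the least degree for the $k$-th principal component, including the leading constant, as the gap, error and failure probability tend to zero (Theorem 1 and Corollary 1). The lower bound covers all randomized polynomial maps. In particular, it allows nonlinear dependence on a random initial vector, as in [5]. The leading constant does not depend on $k$, and one algorithm attains it for all components with a common denominator.

**Why all pairs matter.** The answer contains the factor $\binom d2$, although the first component only has to be separated from $d-1$ others. On diagonal matrices, an accurate output of low degree must be very small near the part of the hyperplane $x_i=x_j$ where these two entries are the largest. Being a polynomial, it is then small near the rest of the hyperplane too. A single line crosses all $\binom d2$ hyperplanes, and each crossing consumes its own share of the degree.

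**PCA without a gap.** We also find the sharp constant when accuracy is measured by the residual, and for rational approximation of the eigenvalues (Theorem 2). The same rate holds for the maximum, or any order statistic, of $d$ numbers.

These results concern degree and depth in exact arithmetic and fixed dimension. Section 5 describes their practical limits.

### 1.2 Prior works.

**Encrypted PCA.** The algorithms in [5, 12] are iterative, and their total depth grows with the number of components. Optimal complexity is known for polynomial comparison of two encrypted numbers [6]. The PCA lower bounds of Simchowitz et al. [15] count matrix-vector products in high dimension, which is a different resource.

**Rational approximation in one variable.** The case $d=2$ corresponds to Zolotarev's problem for the sign function [18, 1] and to the approximation of $|x|$. Newman [11] discovered the root-exponential rate for $|x|$. Vyacheslavov [17] found its order $e^{-\pi\sqrt n}$, and Stahl [16] its exact asymptotics. Lemma 3 below is a weighted form of Newman's integral argument. Nakatsukasa and Freund [10] use Zolotarev functions in an eigensolver, with matrix factorizations along the way.

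**Several variables.** Boullé et al. [3] construct rational approximations of functions with curves of singularities. Sherstov [14] proves lower bounds for intersections of halfspaces through rational approximation. A quadratic lower bound for the maximum is known in a different model, depth-three ReLU networks [13]. Restricting a polynomial to a curve goes back to Minsky and Papert [9], but along a line the largest of $d$ coordinates changes at most $d-1$ times. Our upper bound combines ranking by pairwise comparisons, used under HE in [8], with the clearing of denominators from [2]. The main new result is the matching lower bound. We know of no earlier determination of these constants for any $d\ge3$.

## 2 Preliminaries

**Notations.** Fix $d\ge2$ and $1\le k\le d$, and put $M=\binom d2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $|G|_S=\sup_{x\in S}\|G(x)\|$ and $\mathcal C=[0,1]^d$. Degree means total degree, and "degree $n$" means degree at most $n$, with $n\ge1$.

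Let $\mathcal A$ be the set of real symmetric $d\times d$ matrices with spectrum in $[0,1]$. The eigenvalues of $A\in\mathcal A$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $\mathbf u_i$. We set $\operatorname{gap}_k(A)=\min_{i\ne k}|\lambda_i-\lambda_k|$.

### 2.1 Arithmetic PCA

An *arithmetic PCA algorithm of degree $n$* is a random polynomial map $A\mapsto W(A)$ of degree $n$, whose law does not depend on $A$. The output $W=W(A)$ has $d$ rows and any fixed number of columns. Its error and residual are

$$\operatorname{err}_k=\frac{\|(I-\mathbf u_k\mathbf u_k^t)W\|}{\|\mathbf u_k^tW\|},\qquad \operatorname{res}_k=\frac{\|(A-\lambda_kI)W\|}{\|W\|}.$$

A quotient with zero denominator is infinite. Both quantities ignore the scale of $W$, which models the delayed normalization. For one column, $\operatorname{err}_k$ is the tangent of the angle to the line spanned by $\mathbf u_k$.

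Let $N_k(\delta,\varepsilon,\beta)$ be the least degree of an algorithm that satisfies $\Pr[\operatorname{err}_k\le\varepsilon]\ge1-\beta$ for every $A\in\mathcal A$ with $\operatorname{gap}_k(A)\ge\delta$.

We count additions and multiplications by public constants as free. Circuits of multiplicative depth $L$ then compute exactly the polynomials of degree $2^L$.

### 2.2 Polynomial inequalities

**Zolotarev's bound** [18, 1]. For $0<\delta<1$ and $m\ge1$, there are $a_1,\dots,a_m\in[\delta,1]$ with

$$\max_{\delta\le x\le1}\ \prod_{i=1}^m\Big(\frac{x-a_i}{x+a_i}\Big)^2\le4\exp\Big(-\frac{\pi^2m}{\ln(4/\delta)}\Big).$$

For $0<\eta<1$, take $m=\lceil\pi^{-2}\ln(4/\delta)\ln(4/\eta)\rceil$ and define $Q_{\delta,\eta}(x)=\prod_i(x+a_i)^2$. The ratio $Q_{\delta,\eta}(-x)/Q_{\delta,\eta}(x)$ is at most $1$ on $[0,\infty)$ and at most $\eta$ on $[\delta,1]$.

**The Remez inequality** [4]. Let $B\subset\mathbb R^\nu$ be a convex body, and let $E\subset B$ have relative volume $\theta>0$. Every real polynomial $g$ of degree $n$ satisfies $|g|_B\le(4\nu/\theta)^n|g|_E$.

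**Lemma 1.** *Let $G$ be a vector-valued polynomial of degree $n$ on $\mathbb R^\nu$, and let $B\subset[0,1]^\nu$ be an axis-parallel cube of side $r$. Then*

$$\ln|G|_B\le\operatorname*{mean}_{B}\ln\|G\|+n\ln(4e\nu),\tag{2.1}$$

$$|G|_{[0,1]^\nu}\le(8/r)^n|G|_B.\tag{2.2}$$

*Moreover, for a univariate $g(t)=\gamma\prod_\zeta(t-\zeta)$, $c\in\mathbb R$ and $h>0$,*

$$|g|_{[c-h,c+h]}\ge|\gamma|\prod_\zeta\frac{\max(h,|\zeta-c|)}2.\tag{2.3}$$

*Proof.* By taking the inner product with a unit vector that attains the relevant supremum, we may assume that $G$ is scalar.

For (2.1), scale so that $|G|_B=1$. By the Remez inequality, the set where $-\frac1n\ln|G|\ge\ln(4\nu)+a$ has relative volume at most $e^{-a}$. Integrate over $a\ge0$.

For (2.2), join the center of $B$ to any point of $[0,1]^\nu$. At least a fraction $r/2$ of this segment lies in $B$, so the univariate Remez inequality applies.

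For (2.3), write $\zeta-c=h(w+w^{-1})/2$ with $|w|\ge1$. The mean of $\ln|c+h\cos\vartheta-\zeta|$ over $\vartheta\in[0,2\pi]$ is $\ln(h|w|/2)$, and $h|w|\ge\max(h,|\zeta-c|)$. Sum over the roots. □

## 3 Optimal arithmetic PCA

In this section, we first describe an algorithm and then prove that its degree is asymptotically optimal.

### 3.1 Tournament algorithm

Let $Q$ be a product of one or more polynomials $Q_{\delta,\eta}$, and set

$$p(x)=\frac{Q(x)}{Q(x)+Q(-x)},\qquad D=\prod_{i<j}\big(Q(\lambda_i-\lambda_j)+Q(\lambda_j-\lambda_i)\big)>0.$$

Then $p(x)+p(-x)=1$, and $\frac12\le p(x)\le1$ for $x\ge0$. Consider a tournament with independent games, in which $i$ beats $j$ with probability $p(\lambda_i-\lambda_j)$. Let $q_{k,i}$ be the probability that $i$ loses exactly $k-1$ games. The algorithm is deterministic, and it outputs

$$W_k(A)=D\sum_{i=1}^dq_{k,i}\,\mathbf u_i\mathbf u_i^t.\tag{3.1}$$

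**Lemma 2.** *Both $D$ and $W_k$ are polynomials of degree $M\deg Q$ in the entries of $A$. Furthermore,*

$$q_{k,k}\ge\prod_{j\ne k}p(|\lambda_j-\lambda_k|),\qquad q_{k,i}\le d\max_{|\lambda_i-\lambda_k|\le x\le1}p(-x)\quad(i\ne k).$$

*Proof.* We have $Dq_{k,i}=f(\lambda_i;(\lambda_j)_{j\ne i})$ for one polynomial $f$ of degree $M\deg Q$, symmetric in its last $d-1$ variables. Express $f$ through $\lambda_i$ and the power sums $\sum_{j\neq i}\lambda_j^a=\operatorname{tr}A^a-\lambda_i^a$. This preserves the degree when $\operatorname{tr}A^a$ has weight $a$. Substituting $A$ for $\lambda_i$ gives (3.1). The same argument applies to the symmetric polynomial $D$.

Player $k$ has exactly $k-1$ losses if it loses to $1,\dots,k-1$ and beats the rest. A player $i>k$ with exactly $k-1$ losses must beat one of $1,\dots,k$. A player $i<k$ with that many losses must lose to one of $k,\dots,d$. Each such game is an upset across a difference of at least $|\lambda_i-\lambda_k|$, so a union bound finishes the proof. □

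### 3.2 Optimality proof

**Theorem 1.** *Let $0<\delta<1/10$, $0<\varepsilon<1$, $0\le\beta<1/2$ and $\Lambda=\ln\frac1{10\delta}$. Then*

$$N_k(\delta,\varepsilon,\beta)\ge(1-2\beta)\,\frac{d(d-1)}{\pi^2}\Big(\Lambda-7d\sqrt{\Lambda\ln d}\Big)\ln\frac1\varepsilon,$$

$$N_k(\delta,\varepsilon,0)\le d(d-1)\Big\lceil\frac1{\pi^2}\ln\frac4\delta\,\ln\frac{8d^2}\varepsilon\Big\rceil.$$

*The lower bound holds even if accuracy is required only on diagonal matrices. The upper bound is attained for all $k$ by polynomials $W_1,\dots,W_d,D$ with $\|W_k/D-\mathbf u_k\mathbf u_k^t\|\le\varepsilon$ whenever $\operatorname{gap}_k(A)\ge\delta$.*

**Corollary 1.** *Fix $d$, and let $\delta,\varepsilon,\beta\to0$ at arbitrary rates. For every $k$,*

$$N_k(\delta,\varepsilon,\beta)=(1+o(1))\frac{d(d-1)}{\pi^2}\ln\frac1\delta\ln\frac1\varepsilon,$$

*and the least multiplicative depth is*

$$\Big\lceil\log_2\frac{d(d-1)}{\pi^2}+\log_2\ln\frac1\delta+\log_2\ln\frac1\varepsilon+o(1)\Big\rceil.$$

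*Proof.* The two bounds in Theorem 1 have ratio tending to one, and the least depth is $\lceil\log_2N_k\rceil$. □

The lower bound rests on three lemmas. The first shows that a polynomial which distinguishes $t$ from $-t$ on many scales is small near zero. For $s>0$ and a real polynomial $F\not\equiv0$, define

$$I_s(F)=\frac1{\pi^2}\int_0^\infty\min(\sigma,s)\,\ln^+\left|\frac{F(e^{-\sigma})}{F(-e^{-\sigma})}\right|d\sigma,$$

and put $I_s(0)=0$.

**Lemma 3.** *If $F$ has degree $N$ and $|t|\le e^{-s}$, then $|F(t)|\le(4e)^Ne^{-2I_s(F)}|F|_{[-1,1]}$.*

*Proof.* Write $F(t)=\gamma\prod_\zeta(t-\zeta)$. Let $\sigma_\zeta=-\ln|\zeta|$ and $\varphi(\sigma)=\min(\max(\sigma,0),s)$, with $\varphi(+\infty)=s$. Roots at zero do not affect the ratio in $I_s$. Every other root satisfies

$$\ln\left|\frac{e^{-\sigma}-\zeta}{e^{-\sigma}+\zeta}\right|\le\psi(\sigma-\sigma_\zeta),\qquad \psi(a)=\ln\coth\frac{|a|}2=2\sum_{j\text{ odd}}\frac{e^{-j|a|}}j .$$

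Termwise integration gives

$$\int_{\mathbb R}\psi(a)\,da=\frac{\pi^2}2,\qquad\int_{\mathbb R}|a|\psi(a)\,da=4\sum_{j\text{ odd}}j^{-3}<\frac{\pi^2}2.$$

Since $\psi\ge0$ and $\varphi$ is nonnegative and $1$-Lipschitz, we obtain

$$2I_s(F)\le N+\sum_\zeta\varphi(\sigma_\zeta).$$

For $|t|\le e^{-s}$, each root satisfies

$$|t-\zeta|\le2\max(e^{-s},|\zeta|)=2e^{-\varphi(\sigma_\zeta)}\max(1,|\zeta|).$$

Multiply these inequalities, and use $|\gamma|\prod_\zeta\max(1,|\zeta|)\le2^N|F|_{[-1,1]}$, which follows from (2.3). □

The next lemma limits how small a polynomial can be near all the hyperplanes together. Let $S_{ij}(h)=\{\mathbf x\in\mathcal C:|x_i-x_j|\le h\}$. The essential point is that the exponent of $h$ is $n$ and not $nM$.

**Lemma 4.** *Let $G$ be a vector-valued polynomial of degree $n$ with $|G|_{\mathcal C}=1$. For $0<h\le1/10$,*

$$\prod_{i<j}|G|_{S_{ij}(h)}\ge h^n(2^{15}d^8)^{-nM}.$$

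*Proof.* Put

$$c_i=\frac18+\frac{i+2di^2}{4d^3}\in\Big[\frac18,\frac{11}{16}\Big],\qquad\rho=\frac1{32d^3}.$$

Distinct $c_i$ differ by at least $d^{-2}$. The integer $(i+j)+2d(i^2+j^2)$ determines the pair $i<j$, because $i+j<2d$. Hence the midpoints $(c_i+c_j)/2$ are at least $4\rho$ apart.

For $\mathbf z\in[0,\rho/d^2]^d$, consider the segment

$$x_i(t)=\frac{1-c_i^2}2+z_i+c_it,\qquad0\le t\le1.$$

It lies in $\mathcal C$, and $x_i(t)-x_j(t)=(c_i-c_j)(t-t_{ij})$ with $|t_{ij}-(c_i+c_j)/2|\le\rho$. The crossing times $t_{ij}$ thus lie in $[0.12,0.7]$ and are at least $2\rho$ apart. For $|t-t_{ij}|\le h$, we have $\mathbf x(t)\in S_{ij}(h)$.

By (2.2), we can choose $\mathbf z$ and a unit vector $\xi$ such that $g(t)=\langle G(\mathbf x(t)),\xi\rangle$ satisfies $|g(0)|\ge(256d^5)^{-n}$. For a root $\zeta$ of $g$, let $a_{ij}(\zeta)=\max(h,|\zeta-t_{ij}|)$. Then $|\zeta|\le1+a_{ij}(\zeta)$, and (2.3) gives

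$$|G|_{S_{ij}(h)}\ge|g(0)|\prod_\zeta\frac{a_{ij}(\zeta)}{2|\zeta|}\ge|g(0)|\prod_\zeta\frac{\min(1,a_{ij}(\zeta))}4.$$

A root is at distance less than $\rho$ from at most one crossing time. When we multiply over all pairs, each root therefore contributes at least $h(\rho/4)^M$. There are at most $n$ roots, and $256d^5\cdot4/\rho=2^{15}d^8$. □

We now choose the test inputs. Let $k'=\min(k,d-1)$. For each pair $i<j$, define a cube $B_{ij}$ in the hyperplane $y_i=y_j$ as follows:

- the common value $y_i=y_j$ lies in $[2/5,3/5]$;
- a fixed set of $k'-1$ other coordinates lie in $[4/5,1]$;
- the remaining coordinates lie in $[0,1/5]$.

For $\mathbf y\in B_{ij}$ and $|t|\le1$, put

$$\mathbf y_t=\mathbf y+t(\mathbf e_i-\mathbf e_j)/20\in\mathcal C.$$

The entries $i,j$ occupy ranks $k',k'+1$, and $\operatorname{gap}_k(\operatorname{diag}\mathbf y_t)=|t|/10$. We name them $a,b$ so that the $k$-th eigenvector is $\mathbf e_a$ for $t>0$ and $\mathbf e_b$ for $t<0$.

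**Lemma 5.** *Let $G\not\equiv0$ be a vector-valued polynomial of degree $n$ on $\mathbb R^d$, and let $K\ge1$. Suppose that, for each pair $i<j$ and each $\mathbf y\in B_{ij}$, a real polynomial $F_{\mathbf y}$ of degree $2n$ depends continuously on $\mathbf y$ and satisfies*

$$|F_{\mathbf y}(t)|\le2K^2|G|_{\mathcal C}^2,\qquad\|G(\mathbf y_t)\|^2\le F_{\mathbf y}(t)+F_{\mathbf y}(-t)\qquad(|t|\le1).$$

*Then, with $\kappa=41M\ln d$, for every $s>0$,*

$$\sum_{i<j}\ \operatorname*{mean}_{\mathbf y\in B_{ij}}I_s(F_{\mathbf y})\le n(s+\kappa)+M\ln K.$$

*Proof.* Scale so that $|G|_{\mathcal C}=1$, and denote the means by $\bar I_{ij}$. Fix $|t|\le e^{-s}$. Lemma 3 gives

$$\|G(\mathbf y_t)\|\le2K(4e)^ne^{-I_s(F_{\mathbf y})}\qquad(\mathbf y\in B_{ij}).$$

Parametrize the hyperplane by all coordinates except $y_j$, so that $B_{ij}$ is a cube of side $1/5$ in $[0,1]^{d-1}$. Apply (2.1) and then (2.2) to $\mathbf y\mapsto G(\mathbf y_t)$. For *every* $\mathbf y\in\mathcal C$ with $y_i=y_j$, we get

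$$\|G(\mathbf y_t)\|\le40^n(4ed)^n\cdot2K(4e)^ne^{-\bar I_{ij}}\le K(10^4d)^ne^{-\bar I_{ij}}.$$

As $t$ varies, these points cover $S_{ij}(e^{-s}/10)$. Multiplying over the pairs and using Lemma 4 yields

$$\sum_{i<j}\bar I_{ij}\le n(s+\ln10)+nM\ln(10^4\cdot2^{15}d^9)+M\ln K.$$

Finally, $10^5\cdot2^{15}d^9\le2^{32}d^9\le d^{41}$. □

*Proof (Proof of Theorem 1).* **Upper bound.** Use (3.1) with $Q=Q_{\delta,\eta}$ and $\eta=\varepsilon/(2d^2)$. Lemma 2 gives the stated degree. If $\operatorname{gap}_k(A)\ge\delta$, it also gives $q_{k,k}\ge1-d\eta\ge1/2$ and $q_{k,i}\le d\eta$ for $i\ne k$. Both $\operatorname{err}_k$ and $\|W_k/D-\mathbf u_k\mathbf u_k^t\|$ are then at most $2d^{3/2}\eta\le\varepsilon$.

**Lower bound.** For later use, we let the accuracy depend on the gap. Let $\ell\ge0$ be continuous on $[0,\Lambda]$. Suppose that an algorithm of degree $n$ achieves $\operatorname{err}_k\le e^{-\ell(\sigma)}$ with probability at least $1-\beta$ on each test input with gap $e^{-\sigma}/10$, for $0\le\sigma\le\Lambda$. We claim that

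$$n(s+\kappa)\ge(1-2\beta)\frac{2M}{\pi^2}\int_0^\Lambda\min(\sigma,s)\,\ell(\sigma)\,d\sigma\qquad(s>0).\tag{3.2}$$

Fix a realization of $W$ and set $G(\mathbf x)=W(\operatorname{diag}\mathbf x)$. Write $G_a$ for row $a$ of $G$, and $G_{-a}$ for $G$ with that row deleted. Define

$$F_{\mathbf y}(t)=\|G_{-b}(\mathbf y_t)\|^2+\|G_{-a}(\mathbf y_{-t})\|^2.$$

Since $\|G_{-a}\|^2+\|G_{-b}\|^2\ge\|G\|^2$, Lemma 5 applies with $K=1$. If $G\equiv0$, its conclusion is trivially true.

Let $t=e^{-\sigma}$. If the algorithm succeeds at both $\mathbf y_t$ and $\mathbf y_{-t}$, then $F_{\mathbf y}(t)>0$ and

$$\begin{aligned}F_{\mathbf y}(-t)&=\|G_{-b}(\mathbf y_{-t})\|^2+\|G_{-a}(\mathbf y_t)\|^2\\&\le e^{-2\ell(\sigma)}\big(\|G_b(\mathbf y_{-t})\|^2+\|G_a(\mathbf y_t)\|^2\big)\le e^{-2\ell(\sigma)}F_{\mathbf y}(t).\end{aligned}$$

This event has probability at least $1-2\beta$, and the integrand of $I_s$ is always nonnegative. Taking expectations in Lemma 5 and using Tonelli's theorem proves (3.2).

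Now let $\ell=\ln(1/\varepsilon)$, and note that $2\kappa\le49d^2\ln d$. If $\Lambda\le2\kappa$, the stated lower bound is not positive. Otherwise take $s=\sqrt{2\kappa\Lambda}<\Lambda$. Then

$$\frac1{s+\kappa}\int_0^\Lambda\min(\sigma,s)\,d\sigma=\frac{\Lambda-s/2}{1+\kappa/s}\ge\Lambda-\frac s2-\frac{\kappa\Lambda}s=\Lambda-\sqrt{2\kappa\Lambda},$$

and the theorem follows from (3.2). □

## 4 Arithmetic PCA without a gap

The encrypted experiments in [5] assess an eigenvector by a residual, which remains meaningful when eigenvalues collide. In this section, we drop the gap assumption and treat both residuals and eigenvalues.

**Theorem 2.** *Fix $d\ge2$, $1\le k\le d$ and $0\le\beta<1/2$. Let $\tau\to0$, and put*

$$n_*(\tau)=\frac{d(d-1)}{2\pi^2}\ln^2\frac1\tau .$$

*i) The least degree of an algorithm with $\Pr[\operatorname{res}_k\le\tau]\ge1-\beta$ for every $A\in\mathcal A$ lies between $(1-2\beta-o(1))\,n_*(\tau)$ and $(1+o(1))\,n_*(\tau)$.*

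*ii) The least $n$ for which there are real polynomials $P,R$ of degree $n$, with $R\ne0$ and $|P/R-\lambda_k|\le\tau$ everywhere on $\mathcal A$, is $(1+o(1))\,n_*(\tau)$.*

*Both statements also hold when $\mathcal A$ is replaced by its diagonal matrices.*

**Corollary 2.** *For fixed $d$ and $n\to\infty$, the best uniform error of a rational function of degree $n$ approximating $\lambda_k$ on $\mathcal A$, or the $k$-th largest coordinate on $[0,1]^d$, is*

$$\exp\left(-(\pi+o(1))\sqrt{\frac{2n}{d(d-1)}}\right).$$

*Proof.* Invert the relation in part ii). □

*Proof (Proof of Theorem 2).* **Upper bounds.** Put $\tau'=\tau/(2^dd^2)$, $L=\ln(1/\tau')$ and $J=\lceil\sqrt L\rceil$. Use (3.1) with

$$Q=\prod_{j=1}^JQ_{\delta_j,\eta},\qquad\delta_j=e^{-jL/J},\qquad\eta=e^{-L/J}.$$

Its degree satisfies

$$\deg Q\le2J+\frac2{\pi^2}\Big(\frac LJ+\ln4\Big)\Big(\frac{L(J+1)}2+J\ln4\Big)=\frac{L^2}{\pi^2}+O(L^{3/2}).$$

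A point $x=e^{-\sigma}$ with $0\le\sigma\le L$ belongs to at least $J-\sigma J/L$ of the intervals $[\delta_j,1]$. Hence $p(-x)\le e^{-(L-\sigma)}=\tau'/x$. The bound $p(-x)\le\tau'/x$ is trivial for $0<x<\tau'$. Lemma 2 now gives, for every $A\in\mathcal A$,

$$q_{k,k}\ge2^{1-d},\qquad|\lambda_i-\lambda_k|\,q_{k,i}\le d\tau'.$$

Consequently $\operatorname{tr}W_k>0$, $\operatorname{res}_k\le\tau$, and

$$\left|\frac{\operatorname{tr}(AW_k)}{\operatorname{tr}W_k}-\lambda_k\right|\le2^{d-1}d^2\tau'\le\tau.$$

All degrees are at most $M\deg Q+1=(1+o(1))\,n_*(\tau)$.

**Lower bound in i).** Put $\Lambda=\ln\frac1{30\tau}$ and $s=\sqrt\Lambda$. For $0\le\sigma\le\Lambda$, the gap $g=e^{-\sigma}/10$ is at least $3\tau$. If $\operatorname{res}_k\le\tau$, then $\|(I-\mathbf u_k\mathbf u_k^t)W\|\le(\tau/g)\|W\|$, so

$$\operatorname{err}_k\le3\tau/g=e^{-(\Lambda-\sigma)}.$$

Thus (3.2) holds with $\ell(\sigma)=\Lambda-\sigma$. For small $\tau$ we have $s\le\Lambda$, and

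$$\int_0^\Lambda\min(\sigma,s)(\Lambda-\sigma)\,d\sigma\ge\frac{s\Lambda^2-s^2\Lambda}2.\tag{4.1}$$

Dividing by $s+\kappa$ proves the claim.

**Lower bound in ii).** Restrict $P$ and $R$ to diagonal matrices. Put $G=\tau R$ and $H_c=P-x_cR$ for $1\le c\le d$. On the test inputs, define

$$T(t)=R(\mathbf y_t)^2+R(\mathbf y_{-t})^2,\qquad F_{\mathbf y}(t)=H_b(\mathbf y_t)^2+H_a(\mathbf y_{-t})^2+\tau^2T(t).$$

We have $|H_c|\le(1+\tau)|R|$ on $\mathcal C$. For $\tau\le1/2$, Lemma 5 therefore applies with degree $n+1$ and $K=2/\tau$.

Keep $\Lambda$ and $s$ as above, and let $t=e^{-\sigma}$ and $g=t/10\ge3\tau$. At $\mathbf y_t$, the $k$-th eigenvalue is the coordinate $x_a$, so $|H_a|\le\tau|R|$ and $|H_b|\ge(g-\tau)|R|$. At $\mathbf y_{-t}$, the roles of $a$ and $b$ are exchanged. Hence

$$F_{\mathbf y}(-t)\le2\tau^2T(t),\qquad F_{\mathbf y}(t)\ge(g-\tau)^2T(t)>0.$$

The ratio $F_{\mathbf y}(t)/F_{\mathbf y}(-t)$ is thus at least $(g/3\tau)^2=e^{2(\Lambda-\sigma)}$. By Lemma 5 and (4.1),

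$$(n+1)(s+\kappa)+M\ln\frac2\tau\ge\frac M{\pi^2}\big(s\Lambda^2-s^2\Lambda\big).$$

This gives $n\ge(1-o(1))\,n_*(\tau)$. □

## 5 Implementation

In the client-server scenario, the server evaluates the desired matrices $W_k(A)$ in parallel, without deflation. By the proof of Lemma 2, they are polynomials in $A$ and the traces of its powers. To return one vector per component, the server can multiply each $W_k(A)$ by a standard Gaussian vector $\mathbf g$. This multiplies the error bound by at most $\|\mathbf g\|/|\langle\mathbf g,\mathbf u_k\rangle|$, whose law depends only on $d$. For any fixed positive failure probability, the leading term of the upper bound is unchanged.

We have not implemented the algorithm and do not claim a practical speedup. Our model charges neither for the number of multiplications nor for precision, and $D$ is extremely small at close eigenvalues compared with its maximum. The lower bound in Theorem 1 is positive only when $\ln\frac1{10\delta}>49d^2\ln d$, so it does not constrain the $128\times128$ experiments of [5]. The optimal degree when $1/\delta$ is polynomial in a growing dimension is not determined here.
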